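# Faster multivariate normal approximation of the maximum likelihood estimator via reparametrisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the maximum likelihood estimator (MLE) is a function of a sample mean, the error in its normal approximation consists of a central limit error and a delta method error, each typically of order $n^{-1/2}$. We show that every exponential family with $d\ge2$ parameters has a $C^1$ parametrisation in which the two cancel at almost every parameter value, leaving an error of order $n^{-1}(\log n)^{2+\epsilon}$. In total variation, and apart from the Gaussian shift, no parametrisation improves on $n^{-1/2}$ when $d=1$, and none attains $n^{-1}(\log n)^2$ when $d=2$, on a set of positive measure. The normal distribution with unknown mean and variance is treated as an example.

## 1 Introduction

Quantitative forms of the asymptotic normality of the MLE usually give an error of order $n^{-1/2}$. Anastasiou and Gaunt [3], extending the single-parameter work [5], consider models in which a function $q$ of the MLE is a sample mean. They bound separately the error in the central limit theorem and the error caused by the nonlinearity of $q$. Bounds of order $n^{-1/2}$ are also known in the Kolmogorov distance for one parameter [17] and in the Wasserstein distance for several [4]. Gaunt and Sutcliffe [9] obtain the order $n^{-1}$ in the delta method, for even functions or under vanishing third moments.

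The first error in [3] is fixed by the model, but the second depends on how the model is parametrised. In this paper we ask whether one parametrisation, depending on neither the sample size nor the true distribution, can make them cancel, and how small the total error can then be.

Our setting is as follows. Let $X_1,\dots,X_n$ be i.i.d. with density $\exp\{\eta\cdot g(x)-\psi(\eta)\}$ with respect to a $\sigma$-finite measure, where $g$ takes values in $\mathbb R^d$ and is not almost everywhere confined to an affine hyperplane. The parameter $\eta$ ranges over the interior of $\{\psi<\infty\}$, assumed non-empty. The map $\eta\mapsto\mu=\nabla\psi(\eta)=\mathbb Eg(X_1)$ is an analytic diffeomorphism onto a connected open set $M$, and $K=D^2\psi(\eta)$ is the covariance matrix of $g(X_1)$. The family is a *Gaussian shift* if $\psi$ is quadratic.

A *parametrisation* is a $C^1$ diffeomorphism $q$ from an open set $\Theta\subset\mathbb R^d$ onto $M$. The MLE of $\theta=q^{-1}(\mu)$ then has the form studied in [3]:
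$$q(\hat\theta_n)=\frac1n\sum_{i=1}^ng(X_i).\tag{1.1}$$
On the exponentially unlikely event that the right-hand side lies outside $M$, we give $\hat\theta_n$ an arbitrary fixed value. The Fisher information is $I(\theta)=Dq^\intercal K^{-1}Dq$. With $\theta_0$ the true value and $Z\sim\mathrm N_d(0,I_{d\times d})$, we write
$$T_n=\sqrt n\,I(\theta_0)^{1/2}(\hat\theta_n-\theta_0),\qquad \Delta_n(\theta_0)=d_{\rm TV}(T_n,Z).$$

Transformations that improve normality are classical [19]. Hougaard [13] and Kass [14] study parametrisations that remove the bias or the skewness of the MLE, and Kass relates their existence to the flatness of Amari's connections. Marsh [16] derives the equations for a multivariate skewness-removing transformation and uses a local solution to eliminate the first Edgeworth term. Our Lemma 2.4, which concerns a single parameter value, belongs to this tradition.

The difficulty is to serve many parameter values at once. The resulting differential equations are overdetermined, and for $d=2$ we show that only the Gaussian shift admits a smooth solution. We solve them almost everywhere instead, in the spirit of the Lusin-type theorems of Alberti [1], Balogh [6] and Hajłasz and Mirra [11]; see also [2]. The rate of convergence is governed by the pointwise Taylor remainder of such a solution, and our construction is designed to make that remainder as small as possible.

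Section 2 states the results and proves the upper bound. Section 3 proves the lower bounds. Section 4 treats the normal distribution with unknown mean and variance, which is the example of [3].

## 2 The general bound

We use two conditions, the first of which is in force throughout.

- **(C.1)** The function $w:[0,\infty)\to[1,\infty)$ is non-decreasing and $w(2x)\le Cw(x)$ for all $x$.
- **(C.2)** For some $m$, the law of $g(X_1)+\dots+g(X_m)$ has a non-zero absolutely continuous component.

Here and below, $C$ and $c$ are positive constants that may change from line to line. If (C.2) fails, then $\Delta_n\equiv1$. Condition (C.1) implies
$$w(x)\le C(1+|x-y|)^Cw(y),\qquad x,y\ge0.\tag{2.1}$$
We put
$$\varepsilon_n=\frac{w(\log n)}n,\qquad \sigma(t)=t\sqrt{w(\log(1/t))}\quad(0<t<1).$$

Let $\xi_i=K^{-1/2}(g(X_i)-\mu)$ and $W_n=n^{-1/2}\sum_i\xi_i$. Denote the third and fourth cumulants of $\xi_1$ by $\kappa_{ijk}$ and $\kappa_{ijkl}$, and let $\tau_k=\sum_i\kappa_{iik}$. In terms of the Hermite polynomials $H$, the first two Edgeworth polynomials are
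$$P_1(z)=\tfrac16\kappa(z,z,z)-\tfrac12\tau\cdot z,\qquad P_2=\tfrac1{24}\sum\kappa_{ijkl}H_{ijkl}+\tfrac1{72}\sum\kappa_{ijk}\kappa_{lmr}H_{ijklmr}.$$
We set
$$\beta=P_2(0)=\tfrac18\sum\kappa_{iijj}-\tfrac18|\tau|^2-\tfrac1{12}\sum\kappa_{ijk}^2.\tag{2.2}$$
Let $\gamma$ be the density of $Z$. Since $\xi_1$ has all moments, the following known expansions apply.

- **(E.1)** (Götze and Hipp [10].) Let $j\in\{1,2\}$ and $h\in C^j(\mathbb R^d)$, with $h$ and its derivatives up to order $j$ of at most quadratic growth. Then $\mathbb Eh(W_n)=\int h\,(1+\sum_{i\le j}n^{-i/2}P_i)\gamma+o(n^{-j/2})$.
- **(E.2)** (Bhattacharya and Rao [7, Theorem 19.5].) Under (C.2), the law of $W_n$ is within $o(n^{-1})$ in variation norm of the measure with density $(1+n^{-1/2}P_1+n^{-1}P_2)\gamma$.

Let $C_b^2(\mathbb R^d)$ consist of the bounded functions with bounded continuous derivatives up to order two. Our main results are the next two theorems.

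**Theorem 2.1.** *Let $d\ge2$ and suppose that*
$$\sum_{k=1}^\infty w(k)^{-1/2}<\infty.\tag{2.3}$$
*Let $q_0:\Theta\to M$ be a $C^\infty$ parametrisation and let $\delta:\Theta\to(0,\infty)$ be continuous. Then there is a parametrisation $q:\Theta\to M$ with $|q-q_0|+|Dq-Dq_0|\le\delta$ such that, for Lebesgue almost every $\theta_0$,*
$$|\mathbb Eh(T_n)-\mathbb Eh(Z)|=O(\varepsilon_n)\quad\text{for all }h\in C_b^2(\mathbb R^d),\tag{2.4}$$
*and, if (C.2) holds,*
$$\Delta_n(\theta_0)=O(\varepsilon_n).\tag{2.5}$$

**Theorem 2.2.** *Let $q$ be any parametrisation of a family that is not a Gaussian shift.*

*(i) If $d=1$, then $\liminf\sqrt n\,\Delta_n(\theta_0)>0$ for all $\theta_0$ outside a discrete set.*

*(ii) If $d=2$ and the series (2.3) diverges, then $\limsup\Delta_n(\theta_0)/\varepsilon_n=\infty$ for almost every $\theta_0$.*

*(iii) For every $d$, $\limsup n\Delta_n(\theta_0)>0$ at each $\theta_0$ where $\beta\ne0$.*

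**Remark 2.3.**

1. For $d=2$, under (C.2) and outside the Gaussian shift, (2.3) is necessary and sufficient for the rate $\varepsilon_n$ to be attainable almost everywhere in total variation. In particular, $(\log n)^a/n$ is attainable exactly when $a>2$.

2. The bound (2.4) requires no symmetry, and it covers discrete models such as the multinomial. For $d=2$, the limited smoothness of $q$ is essential (Remark 3.3). The implied constants depend on $\theta_0$, and we do not claim that they are locally bounded.

3. The function $\beta$ is analytic on $M$. Unless it vanishes identically, part (iii) shows that the power of $n$ in (2.5) is optimal. For example, $\beta=-d/12$ for $d$ independent exponential variables with unknown rates. We do not determine the optimal logarithmic factor for $d\ge3$.

To prove Theorem 2.1, we first find the second derivative that $q$ should have at a point, and then construct a map having this second derivative almost everywhere. For $d\ge2$, define
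$$p(z)=-\frac16\kappa(z,z,\cdot)+\frac{|z|^2\tau-(\tau\cdot z)z}{6(d-1)}.\tag{2.6}$$
The first term removes the skewness. The second is orthogonal to $z$, so it removes the bias without affecting the skewness. It has no analogue when $d=1$.

**Lemma 2.4.** *The components of $p$ are harmonic, and*
$$\operatorname{div}p-z\cdot p=P_1.\tag{2.7}$$
*If $d=2$, then $p$ is the only homogeneous quadratic solution of (2.7).*

*Proof.* The field $\kappa(z,z,\cdot)$ has divergence $2\tau\cdot z$ and Laplacian $2\tau$. The field $|z|^2\tau-(\tau\cdot z)z$ has divergence $-(d-1)\tau\cdot z$ and Laplacian $2(d-1)\tau$. This gives the first assertions.

For the difference $b$ of two solutions, comparison of degrees gives $z\cdot b=\operatorname{div}b=0$. If $d=2$, the first equation means that $b=\ell(z)(-z_2,z_1)$ with $\ell$ linear, and the second forces $\ell=0$. $\square$

For $\mu\in M$, define a symmetric bilinear map $\Gamma_\mu$, analytic in $\mu$, by
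$$\Gamma_\mu(v,v)=2K^{1/2}p(K^{-1/2}v).$$
We call a point $\theta$ *good* for a $C^1$ map $q$ if, with $\mu=q(\theta)\in M$ and $A=Dq(\theta)$,
$$Dq(\theta+t)=A-\Gamma_\mu(At,A\,\cdot)+O(\sigma(|t|)^2),\qquad t\to0.\tag{2.8}$$

**Lemma 2.5.** *If $\theta_0$ is good for a parametrisation $q$, then (2.4) holds, and so does (2.5) under (C.2).*

*Proof.* Put $U_n=\sqrt nK^{-1/2}A(\hat\theta_n-\theta_0)$. The matrix $I(\theta_0)^{1/2}A^{-1}K^{1/2}$ is orthogonal and maps $U_n$ to $T_n$, so we may work with $U_n$. By (1.1), $W_n=\Psi_n(U_n)$, where
$$\Psi_n(z)=\sqrt nK^{-1/2}\big(q(\theta_0+n^{-1/2}A^{-1}K^{1/2}z)-\mu\big).\tag{2.9}$$
By (2.8) and (2.1), uniformly for $|z|\le\log n$,
$$\begin{aligned}D\Psi_n(z)&=I_{d\times d}-n^{-1/2}Dp(z)+O(\varepsilon_n(1+|z|^2)),\\ \Psi_n(z)&=z-n^{-1/2}p(z)+O(\varepsilon_n(1+|z|^3)).\end{aligned}\tag{2.10}$$
Since $\xi_1$ has an exponential moment, the event $|W_n|\le\frac12\log n$ has probability $1-O(n^{-2})$. On this event $|U_n|\le2|W_n|$ for large $n$, because $q^{-1}$ is $C^1$. Hence (2.10) gives, on the same event,
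$$h(U_n)=h(W_n)+n^{-1/2}\nabla h(W_n)\cdot p(W_n)+O(\varepsilon_n(1+|W_n|^4)).$$
Apply (E.1) to $h$ with $j=2$ and to $\nabla h\cdot p$ with $j=1$. This yields
$$\mathbb Eh(U_n)-\mathbb Eh(Z)=n^{-1/2}\int(hP_1+\nabla h\cdot p)\gamma+O(\varepsilon_n).$$
The integral vanishes, by integration by parts and (2.7). This proves (2.4).

Under (C.2), (E.2) shows that on $\{|z|\le\log n\}$ the law of $U_n$ is within $O(n^{-1})$ in variation norm of the measure with density
$$\gamma(\Psi_n)\big(1+n^{-1/2}P_1(\Psi_n)\big)\det D\Psi_n.$$
By (2.10), this density equals
$$\gamma(z)\big[1+n^{-1/2}(z\cdot p+P_1-\operatorname{div}p)+O(\varepsilon_n(1+|z|^6))\big].$$
Another use of (2.7) proves (2.5). $\square$

The next lemma contains the construction. It repeatedly sends midpoints of edges to approximate geodesic midpoints for the connection with Christoffel symbols $\Gamma$. Subdivision by geodesic averaging is familiar in geometric modelling [18].

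**Lemma 2.6.** *Assume (2.3). Let $U\subset\mathbb R^d$ be bounded and open, $f:U\to M$ smooth, $\delta:U\to(0,\infty)$ continuous and $\epsilon>0$. Then there are a compact set $E\subset U$ with $|U\setminus E|<\epsilon$ and a compactly supported $C^1$ map $u:U\to\mathbb R^d$, smooth off $E$, such that $|u|+|Du|\le\delta$ and every point of $E$ is good for $f+u$.*

*Proof.* Fix $\chi\in C_c^\infty(U)$ equal to $1$ on an open set $U'$ with $|U\setminus U'|<\epsilon$.

**Step 1: Subdivision.** The hyperplanes $\theta_i\in2^{-k}\mathbb Z$ and $\theta_i-\theta_j\in2^{-k}\mathbb Z$, $i\neq j$, cut $\mathbb R^d$ into the simplices of the Freudenthal triangulation $\mathcal T_k$. These triangulations are nested, and their simplices are all similar. For a large integer $k_0$, let $\Omega\subset U$ be the union of the simplices of $\mathcal T_{k_0}$ that meet the support of $\chi$.

Start with $f_{k_0-1}=f$. For $k\ge k_0$, take a simplex of $\mathcal T_k$ in $\Omega$, with vertices $v_i$ and barycentric coordinates $\lambda_i$. Put $y_i=f_{k-1}(v_i)$ and define on this simplex
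$$f_k=\sum_i\lambda_iy_i+\frac12\sum_{i<j}\lambda_i\lambda_j\,\Gamma_{(y_i+y_j)/2}(y_i-y_j,y_i-y_j).$$
The restriction to a face involves only the vertices of that face. Thus $f_k$ is continuous and piecewise quadratic on $\Omega$.

Let $\|F\|$ denote the supremum of $|F|+|DF|$ over the simplices. Suppose inductively that $\|f_j-f\|\le c$ for $j<k$. Here $c$ is fixed so small that, for large $k_0$, $\Gamma$ is evaluated only on a fixed compact subset of $M$. The constants below do not depend on $k$ or $k_0$.

We have $|y_i-y_j|\le C2^{-k}$ and $|D\lambda_i|\le C2^k$. Hence the first two derivatives of $f_k$ are bounded by $C$ on each simplex. Moreover,
$$D^2f_k(v_i-v_j,v_i-v_j)=-\Gamma_{(y_i+y_j)/2}(y_i-y_j,y_i-y_j).$$
If $F$ is either $f_k$ or $f_{k-1}$, then at every point of the simplex
$$y_i-y_j=DF\,(v_i-v_j)+O(4^{-k}),\qquad \tfrac12(y_i+y_j)=F+O(2^{-k}).$$
A quadratic form is determined by its values on the edge vectors of a simplex. Therefore
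$$D^2f_k=-\Gamma_F(DF\,\cdot,DF\,\cdot)+O(2^{-k}),\qquad F\in\{f_k,f_{k-1}\}.\tag{2.11}$$

For $k>k_0$, use (2.11) with $F=f_{k-1}$ at levels $k$ and $k-1$. This gives $D^2(f_k-f_{k-1})=O(2^{-k})$. As $f_k-f_{k-1}$ vanishes at the vertices, $\|f_k-f_{k-1}\|\le C4^{-k}$. At the first level, boundedness of the second derivatives gives $\|f_{k_0}-f\|\le C2^{-k_0}$. The induction therefore closes when $k_0$ is large.

The limit $f_\infty$ is differentiable off the null set $N$ formed by the hyperplanes of all levels, and
$$|f_\infty-f_k|+|Df_\infty-Df_k|\le C4^{-k}\quad\text{on }\Omega\setminus N,\qquad k\ge k_0.\tag{2.12}$$

**Step 2: The expansion at almost every point.** Let $\rho_k=2^{-k}w(k)^{-1/2}$. The points of $\Omega$ within $\rho_k$ of a hyperplane of level $k$ form a set of measure $O(w(k)^{-1/2})$. By (2.3) and the Borel–Cantelli lemma, almost every $\theta\in U'$ lies in only finitely many of these sets. Choose a compact set $E\subset U'$ of such points with $|U\setminus E|<\epsilon$. It is disjoint from $N$.

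Let $\theta\in E$, let $t\neq0$ be small with $\theta+t\notin N$, and choose $k$ with $\rho_{k+1}\le|t|<\rho_k$. Then $\theta$ and $\theta+t$ lie in one simplex of $\mathcal T_k$, on which $Df_k$ is affine. By (2.11) and (2.12), the expansion (2.8) holds for $f_\infty$ with error $O(4^{-k})$. Since $|t|<2^{-k}$,
$$4^{-k}\le4|t|^2w(k+1)\le C\sigma(|t|)^2.$$
Thus $f_\infty$ satisfies (2.8) at $\theta$, for $\theta+t\notin N$.

**Step 3: Smoothing off $E$.** The map $u_0=\chi(f_\infty-f)$ has supremum norm and Lipschitz constant $O(2^{-k_0})$. Take a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ on $\mathbb R^d\setminus E$, with compact supports. Let $u_j$ be a mollification of $u_0$ with radius at most $2^{-k_0}\min\{1,\operatorname{dist}(\operatorname{supp}\chi_j,E)^2\}$. Choose the radii so small that
$$\sum_j(\chi_j+|D\chi_j|)\,|u_j-u_0|\le2^{-k_0}\min\{1,\operatorname{dist}(\cdot,E)^2\}.$$
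Set $u=u_0$ on $E$ and $u=\sum_j\chi_ju_j$ off $E$. Then $u$ is differentiable at points of $E$, with $Du=Du_0$ there. Off $E$ it is smooth, and
$$Du=\sum_j\chi_jDu_j+\sum_j(u_j-u_0)\,D\chi_j.$$

Let $\theta\in E$. By Step 2, $Du_0(\theta+t)=L(t)+O(\sigma(|t|)^2)$ off $N$, for an affine function $L$. If $\theta+t\notin E$, the first sum above is an average of values of $Du_0$ within distance $|t|^2$ of $\theta+t$, and the second is $O(|t|^2)$. Hence
$$Du(\theta+t)=L(t)+O(\sigma(|t|)^2)$$
for all small $t$. So $u$ is $C^1$ and $\theta$ is good for $f+u$.

Finally, $u$ is supported in a fixed compact subset of $U$, and $|u|+|Du|\le C2^{-k_0}$. It remains to take $k_0$ large. $\square$

*Proof of Theorem 2.1.* Diffeomorphisms form an open set in the strong $C^1$ topology [12, Chapter 2]. After decreasing $\delta$, we may therefore assume that every $C^1$ map $q$ with $|q-q_0|+|Dq-Dq_0|\le\delta$ is a parametrisation.

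We exhaust $\Theta$ as in [11]. Put $F_0=\emptyset$, and suppose that $q_{m-1}$ is $C^1$ and is smooth off a compact set $F_{m-1}$. Apply Lemma 2.6 to $q_{m-1}$ on $\{\theta\in\Theta:|\theta|<m\}\setminus F_{m-1}$, with $\epsilon=1/m$, to obtain $E_m$ and $u_m$ satisfying
$$|u_m|+|Du_m|\le2^{-m}\min\{\delta,\operatorname{dist}(\cdot,F_{m-1})^2\}.$$
Set $q_m=q_{m-1}+u_m$ and $F_m=F_{m-1}\cup E_m$.

The limit $q$ is a parametrisation, and $\bigcup_mE_m$ has full measure in $\Theta$. If $\theta\in E_m$, then $q-q_m$ and its derivative are bounded by $|t|^2$ at $\theta+t$. Hence $\theta$ remains good for $q$, and Lemma 2.5 completes the proof. $\square$

## 3 Optimality of the bound

Most of this section concerns $d=2$. Write $\Gamma_i=\Gamma_\mu(e_i,\cdot)$ and let
$$R=\partial_1\Gamma_2-\partial_2\Gamma_1+[\Gamma_1,\Gamma_2]$$
be the curvature of the connection $\Gamma$ on $M$. We show that $R$ cannot vanish identically outside the Gaussian shift, and that fast convergence forces $Dq$ to be nearly parallel for $\Gamma$. Transporting $Dq$ around small squares then yields (2.3).

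**Lemma 3.1.** *If $d=2$ and $R\equiv0$, then the family is a Gaussian shift.*

*Proof.* A flat torsion-free connection has local affine coordinates. Thus there is a smooth local diffeomorphism $q$ with $q_{ij}=-\Gamma_q(q_i,q_j)$. Define $\eta(\theta)$ by $\nabla\psi(\eta)=q$. In this proof, subscripts on $q$ and $\eta$ denote derivatives in $\theta$, superscripts on them denote components, and repeated indices are summed.

**Step 1: Structure equations.** Put
$$G_{ij}=q_i\cdot\eta_j,\qquad B_{ijk}=-q_{ij}\cdot\eta_k,\qquad S_{ijkl}=-q_{ijl}\cdot\eta_k,$$
so that $G$ is the Fisher information, and let $(G^{ij})=G^{-1}$. Polarising the identity $z\cdot p=-\kappa(z,z,z)/6$ gives
$$D^3\psi(\eta_i,\eta_j,\eta_k)=-B_{ijk}-B_{jki}-B_{kij}.\tag{3.1}$$
Differentiating $q_i=K\eta_i$ now yields $\eta_{ij}\cdot q_k=B_{jki}+B_{ikj}$. It follows that
$$\partial_kG_{ij}=B_{ijk},\qquad \partial_lB_{ijk}=S_{ijkl}+B_{ija}G^{ab}(B_{lbk}+B_{kbl}).\tag{3.2}$$
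The tensor $S$ is symmetric in $i,j,l$ by definition and in $k,l$ by (3.2), so it is totally symmetric. Since $p$ is harmonic, $G^{ij}B_{ijk}=0$. Thus $\det G$ is constant.

**Step 2: The derivative of $G$ has rank at most one.** Choose a complex vector field $e$ with $G(e,e)=0$ and $G(e,\bar e)=1$. Indices $+$ and $-$ denote evaluation on $e$ and $\bar e$. Then $B_{+-k}=0$. Put
$$x=B_{+++},\quad y=B_{++-},\quad s=S_{++++},\quad u=|x|^2,\quad v=|y|^2.$$
We shall prove that $u=v$.

The connection $\nabla=D+\frac12G^{-1}DG$ preserves $G$. We write $\partial$ and $\bar\partial$ for components of covariant derivatives along $e$ and $\bar e$. By (3.2), the identity $(\nabla_lB)_{+-k}=0$ reads
$$S_{+++-}=x\bar y,\qquad S_{++--}=\tfrac12(u+v).\tag{3.3}$$
Also by (3.2),
$$(\nabla_lB)_{++k}=S_{++kl}+y(B_{l+k}+\tfrac12B_{k+l})+x(B_{l-k}+\tfrac12B_{k-l}).$$
Consequently,
$$\partial x=s+\tfrac32xy,\quad \bar\partial x=2x\bar y+\tfrac12y^2,\quad \partial y=\tfrac32x\bar y+y^2,\quad \bar\partial y=2u+\tfrac12v.\tag{3.4}$$

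On the pair $(e,\bar e)$, the torsion of $\nabla$ is $\frac12(\bar ye-y\bar e)$. Its curvature is $-\frac14[G^{-1}D_eG,G^{-1}D_{\bar e}G]$, which multiplies $e$ by $(u-v)/4$. For a tensor component $\zeta$ with $m$ more plus than minus indices, the Ricci identity is therefore
$$\partial\bar\partial\zeta-\bar\partial\partial\zeta=\tfrac12(y\,\bar\partial\zeta-\bar y\,\partial\zeta)+\tfrac m4(v-u)\zeta.$$
Taking $\zeta=y$ and $\zeta=x$, and substituting (3.4) and its conjugates, we obtain respectively
$$2\bar xs=2x\bar y^2+y(v-u),\tag{3.5}$$
$$\bar\partial s=\tfrac52\bar ys+\tfrac14x(7u+3v).\tag{3.6}$$
Equations (3.4) and (3.5) give
$$\bar\partial u=\bar y(3u+\tfrac12v)+\tfrac32\bar xy^2,\qquad \bar\partial v=\bar y(2u+\tfrac32v)+\tfrac32\bar xy^2.\tag{3.7}$$
Applying $\bar\partial$ to (3.5) and using (3.4)–(3.7), we find
$$4|s|^2=18uv-11u^2-3v^2.$$
Let $J=\bar xy^3$. Comparing the last equation with the squared modulus of (3.5) gives
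$$(v-u)\Phi=0,\qquad\text{where }\Phi=2(J+\bar J)+v^2+6uv-11u^2.$$

Suppose that $u\ne v$ on an open set. There $\Phi=0$, and $u\ne0$ by (3.5). By (3.4) and (3.5),
$$y\,\bar\partial J=\frac Ju\Big(J+\frac{v(v-u)}2\Big)+(6u+3v)J,\qquad y\,\bar\partial\bar J=5v\bar J+\tfrac12v^3+\tfrac92uv^2.$$
Use $\Phi=0$ and $J\bar J=uv^3$ to eliminate $\bar J$ and $J^2$. Together with (3.7), this gives
$$\begin{aligned}2y\,\bar\partial(J+\bar J)&=(23u-11v)J+55u^2v-21uv^2-6v^3,\\ y\,\bar\partial(v^2+6uv-11u^2)&=(12v-24u)J-54u^2v+20uv^2+6v^3.\end{aligned}$$
Adding, we get $0=y\,\bar\partial\Phi=(v-u)(J-uv)$. Hence $u^2v^2=|J|^2=uv^3$, which forces $v=0$. But then $\Phi=-11u^2\ne0$, a contradiction. Thus $u=v$ everywhere.

**Step 3: The remaining solutions are not probability models.** If $B\equiv0$, then $\psi$ is quadratic by (3.1) and analyticity. Suppose instead that $x\ne0$ on an open set, which we shrink as needed.

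Since $|x|=|y|$, we can write $B_{++k}=\zeta\alpha_k$ with $|\zeta|=1$ and $\alpha$ a real covector. Then (3.3) and (3.5) say that $S=\alpha^{\otimes4}/|\alpha_+|^2$.

Regard $G_{ij}$ as a function of $\eta$. By (3.2) its gradient is $-q_{ij}$, and its first and second derivatives in the directions $\eta_k,\eta_l$ are $B_{ijk}$ and $S_{ijkl}$. So all the first derivatives are multiples of $\alpha$, and all the Hessians are multiples of $\alpha\otimes\alpha$. For an entry with non-zero gradient, the direction of that gradient is therefore constant.

After a linear change of $g$, we thus have $G=G(\eta^1)$ and
$$q^1_{ij}=-G_{ij}',\qquad q^2_{ij}=0.$$
After an affine change of $\theta$, we may also assume that $q^2=\theta_2$ and $\det G=1$. Put $a=G_{11}$, $b=G_{12}$ and $\lambda=q^1_1$. From $K=Dq\,G^{-1}Dq^\intercal$ and $G=Dq^\intercal D\eta$, we get
$$K_{22}=a(\eta^1),\qquad \det K=\lambda^2,\qquad \frac{\partial\theta}{\partial\eta^2}=(-b,a),\qquad \frac{\partial\lambda}{\partial\eta^2}=a'b-ab'.$$

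The first equation shows that $g_2(X_1)$ is normal for these $\eta$. Hence $\psi$ is finite and analytic on an open strip in which $\eta^2$ ranges over all of $\mathbb R$. On each line $\eta^1=\text{const}$ in this strip, $\det K$ is positive and is the square of an affine function of $\eta^2$. That function must be constant, so $a'b=ab'$. A shear in $\theta$ then gives $G=\operatorname{diag}(1/\phi,\phi)$ with $\phi=\phi(\eta^1)$.

The first row of $G=Dq^\intercal D\eta$ now shows that $\eta^1$ depends only on $\theta_1$, with derivative $a/\lambda$. Since $q^1_{12}=0$, the function $q^1_{22}=-\phi'(\eta^1)$ is independent of $\theta_1$. So $\phi$ is affine, and it is non-constant because $B\ne0$. The equation $q^1_{11}=-a'$ gives $\lambda=c_0\phi$ with $c_0\ne0$. Also, for a constant $c_1$,
$$K_{12}=aq^1_2=-\frac{\phi'}\phi(\theta_2-c_1).$$
As $\theta_2=\partial\psi/\partial\eta^2$, the function $(\theta_2-c_1)\phi$ has gradient $(0,1)$ in $\eta$. Therefore $K_{12}=-(\eta^2-c_2)\phi'/\phi^2$ for a constant $c_2$.

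These formulas for $K$ extend to the strip by analyticity. On the line $\eta^2=c_2$ they give
$$K_{11}=\det K/K_{22}=c_0^2\phi^3.$$
For $\eta$ on this line, the cumulant generating function of $g_1(X_1)$ is, near zero, a polynomial of degree five. This contradicts Marcinkiewicz's theorem [15] that such a polynomial has degree at most two. $\square$

**Lemma 3.2.** *Let $d=2$, and let $q$ be a parametrisation with $\Delta_n(\theta)=O(\varepsilon_n)$ on a set of positive measure. Put $A(\mu)=Dq(q^{-1}(\mu))$. Then there is a compact set $F\subset M$ of positive measure such that, for all sufficiently close $\mu,\mu'\in F$,*
$$\big|A(\mu')-A(\mu)+\Gamma_\mu(\mu'-\mu,A(\mu)\,\cdot)\big|\le C\sigma(|\mu'-\mu|)^2.\tag{3.8}$$

*Proof.* Each $\Delta_n$ is continuous. Hence there is a compact set $E$ of positive measure on which $\Delta_n\le C\varepsilon_n$ for all $n$. By the Lebesgue density theorem and Egorov's theorem, there is a compact $E'\subset E$ of positive measure on which $|E\cap B(\theta,r)|/|B(\theta,r)|\to1$ uniformly as $r\to0$. We take $F=q(E')$.

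For a ball $B$ of radius $r$, define the subadditive functional
$$N_B(f)=\frac1{|B|}\int_B\min\{1,|f|/r\}.$$
Equivalence of norms and scaling show that, for polynomials $Q$ of degree at most two,
$$\min\{1,\sup\nolimits_B|Q|/r\}\le CN_B(Q).\tag{3.9}$$

**Step 1: Likelihood ratios force $q$ to be nearly quadratic.** Let $\theta\in E'$, $r=2^{-k}$, $n=4^k$ and $B_k=B(\theta,r)$, with $k$ large. The estimates in this step are uniform in $\theta$.

Put $\theta^{(0)}=\theta$ and choose $\theta^{(j)}=\theta+re_j+o(r)$ in $E$ for $j=1,2$. Let $\eta^{(j)}$ be the corresponding natural parameters. Let $f_j$ be the density of the absolutely continuous part of the law of $\hat\theta_n$ under $\theta^{(j)}$, and let $\gamma_j$ be the density of its normal approximation. Since $\gamma_j\ge cr^{-2}$ on $B_k$, the average of $|f_j/\gamma_j-1|$ over $B_k$ is $O(\varepsilon_n)$.

By (1.1), almost everywhere,
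$$f_j=f_0\exp\{n(\eta^{(j)}-\eta^{(0)})\cdot q-n\psi(\eta^{(j)})+n\psi(\eta^{(0)})\},$$
whereas $\log(\gamma_j/\gamma_0)$ is a polynomial of degree at most two. Using $\min\{1,|\log x|\}\le2|x-1|$, we obtain polynomials $L_1,L_2$ of degree at most two with
$$\frac1{|B_k|}\int_{B_k}\min\{1,|n(\eta^{(j)}-\eta^{(0)})\cdot q-L_j|\}\le C\varepsilon_n.$$
The matrix with rows $(\eta^{(j)}-\eta^{(0)})/r$ has a bounded inverse. Hence there is a polynomial map $Q_k$ of degree at most two with $N_{B_k}(q-Q_k)\le C4^{-k}w(k)$.

We now telescope, as in the theory of pointwise differentiability [8]. By (3.9), $\sup_{B_{k+1}}|Q_k-Q_{k+1}|\le C8^{-k}w(k)$. The derivatives of $Q_k-Q_{k+1}$ of order $j\le2$ at $\theta$ are thus $O(2^{-(3-j)k}w(k))$. By (2.1), $Q_k$ converges to a polynomial map $Q_\theta$ satisfying
$$N_{B_k}(q-Q_\theta)\le C4^{-k}w(k).\tag{3.10}$$
Apply (3.9) to the difference between $Q_\theta$ and the tangent map of $q$ at $\theta$. It follows that $Q_\theta$ and $q$ have the same value $\mu$ and the same derivative $A$ at $\theta$.

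**Step 2: Identification of the quadratic term.** Take $\theta_0=\theta$ in (2.9). Replacing $q$ there by $Q_\theta$ gives a map $z+rb(z)$, with $b$ homogeneous quadratic.

Let $h$ be smooth and supported in a sufficiently small ball about $0$. Then $h\circ\Psi_n$, extended by zero, involves only values of $q$ on $B_k$. The bound on $\Delta_n$ and (3.10) give
$$\mathbb Eh(W_n)=\mathbb Eh(\Psi_n(Z))+O(\varepsilon_n)=\mathbb Eh(Z)+r\,\mathbb E[\nabla h(Z)\cdot b(Z)]+O(\varepsilon_n).$$
Since $\varepsilon_n=o(r)$, comparison with (E.1) shows that $z\cdot b-\operatorname{div}b=P_1$ near $0$, and hence everywhere. By Lemma 2.4, $b=-p$. Thus
$$Q_\theta(\theta+t)=\mu+At-\tfrac12\Gamma_\mu(At,At).$$

**Step 3: Comparison of two points.** Let $\theta'=\theta+t\in E'$, with $2^{-k-2}<|t|\le2^{-k-1}$. Apply (3.10) at both points, and then (3.9) on $B(\theta',2^{-k-1})\subset B(\theta,2^{-k})$. This gives
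$$|Dq(\theta')-DQ_\theta(\theta')|=|D(Q_{\theta'}-Q_\theta)(\theta')|\le C4^{-k}w(k).$$
It also gives $q(\theta')-\mu=At+O(|t|^2)$. Since $|q(\theta')-\mu|$ is comparable to $|t|$, (3.8) follows. $\square$

*Proof of Theorem 2.2.* We may assume (C.2), since otherwise $\Delta_n\equiv1$.

**Part (i).** Define $U_n$ and $\Psi_n$ as in the proof of Lemma 2.5. When $d=1$ the map $\Psi_n$ is increasing and fixes $0$. By (E.2),
$$\mathbb P(U_n\le0)=\mathbb P(W_n\le0)+O(n^{-1})=\frac12+\frac{\kappa_{111}}{6\sqrt{2\pi n}}+O(n^{-1}).$$
The function $\kappa_{111}$ is analytic in $\mu$ and is not identically zero, so its zeros are isolated.

**Part (ii).** Suppose that $\Delta_n=O(\varepsilon_n)$ on a set of positive measure. We shall deduce (2.3). By Lemma 3.1 and analyticity, $R\ne0$ almost everywhere. We may therefore take the set $F$ of Lemma 3.2 inside a small closed square in $M$ on which $|R|\ge c$.

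Let $\Pi_{\mu\mu'}$ be parallel transport along the segment from $\mu$ to $\mu'$, so that
$$\Pi_{\mu\mu'}=I_{2\times2}-\Gamma_\mu(\mu'-\mu,\cdot)+O(|\mu'-\mu|^2).$$
Then (3.8) says that $|A(\mu')-\Pi_{\mu\mu'}A(\mu)|\le C\sigma(|\mu'-\mu|)^2$ on $F$.

For a horizontal or vertical line $L$, call the bounded components of $L\setminus F$ its *gaps*. We claim that, for $\mu,\mu'\in L\cap F$,
$$|A(\mu')-\Pi_{\mu\mu'}A(\mu)|\le C\sum_{\text{gaps }J\subset[\mu,\mu']}\sigma(|J|)^2.\tag{3.11}$$
Indeed, for any $\epsilon>0$ we can pass monotonically from $\mu$ to $\mu'$ through finitely many points of $L\cap F$, with each step either crossing exactly one gap or having length at most $\epsilon$. The transports are uniformly bounded, so the errors add up to a constant factor. The short steps contribute at most $C\sup_{t\le\epsilon}\sigma(t)^2/t$, which tends to zero with $\epsilon$. This proves (3.11).

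Let $\ell=2^{-k}$. By continuity of translation in $L^1$, for large $k$ the points $\mu$ for which all four corners of $\mu+[0,\ell]^2$ lie in $F$ form a set of measure at least $|F|/2$. Parallel transport around such a square is $I_{2\times2}\pm\ell^2R(\mu)+O(\ell^3)$, and $A^{-1}$ is bounded on $F$. Applying (3.11) to the four sides gives $c\ell^2\le\sum_J\sigma(|J|)^2$, where $J$ runs over the gaps in those sides. Hence
$$c\le\sum_J\min\{1,\sigma(|J|)^2/\ell^2\}.$$

Integrate this over $\mu$. As a side slides along a line, it contains a given gap for a set of positions of length at most $\ell$. Writing $dL$ for Lebesgue measure on the horizontal and the vertical lines, we obtain
$$c\le\int\sum_{\text{gaps }J\subset L}\min\{2^{-k},2^k\sigma(|J|)^2\}\,dL\tag{3.12}$$
for all $k\ge k_1$, say.

For small $t$, put $j=\log_2(1/\sigma(t))$, so that $j\ge\frac12\log(1/t)$. By (2.1) and (C.1),
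$$\sum_k\frac{\min\{2^{-k},2^k\sigma(t)^2\}}{\sqrt{w(k)}}=\sigma(t)\sum_k\frac{2^{-|k-j|}}{\sqrt{w(k)}}\le\frac{C\sigma(t)}{\sqrt{w(j)}}\le Ct.$$
Multiplying (3.12) by $w(k)^{-1/2}$ and summing therefore gives
$$\sum_{k\ge k_1}w(k)^{-1/2}\le C\int\sum_{\text{gaps }J\subset L}|J|\,dL.$$
The right-hand side is finite because $F$ is bounded. This is (2.3).

**Part (iii).** Suppose that $\Delta_n(\theta_0)=o(1/n)$. For $m\in\{n,2n,3n\}$, consider the law of $W_m/\sqrt m$ on the ball $|x|\le n^{-1/2}$. It is within $o(1/n)$ in variation norm of each of two densities, both of exact order $n^{d/2}$ on this ball.

The first is the image of the normal approximation of $\hat\theta_m$ under $K^{-1/2}(q-\mu)$. It has the form
$$m^{d/2}\exp\{a_1(x)+mb_1(x)\},$$
with $a_1,b_1$ independent of $m$.

The second comes from (E.2). The polynomial $P_1$ is odd of degree at most three. The polynomial $P_2-P_1^2/2$ is even of degree at most four, since its terms of degree six cancel. Expanding the logarithm at $z=\sqrt m\,x$ shows that this density is
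$$m^{d/2}\exp\{a_2(x)+mb_2(x)+\beta/m+O(m^{-3/2})\},$$
again with $a_2,b_2$ independent of $m$.

By Markov's inequality, there is a point of the ball at which the logarithms of the two densities differ by $o(1/n)$ for all three values of $m$. Taking the second difference in $m$ gives $\beta/(3n)=o(1/n)$. Hence $\beta=0$. $\square$

**Remark 3.3.** Suppose that $d=2$, the family is not a Gaussian shift, and $q$ is $C^3$. Then $\liminf\sqrt n\,\Delta_n>0$ almost everywhere. To see this, we may assume (C.2). Points where $D^2q=-\Gamma_q(Dq\,\cdot,Dq\,\cdot)$ are good for $w\equiv1$, so they form a null set by Lemma 2.5 and Theorem 2.2(ii). At any other point, the Taylor polynomial of $q$ has $b\ne-p$. The computation in Step 2 of Lemma 3.2 then gives an error of order at least $n^{-1/2}$.

## 4 Normally distributed random variables

We now take $X_1,\dots,X_n$ to be i.i.d. $\mathrm N(m,v)$ with both parameters unknown, so that $g(x)=(x,x^2)$. For the parameter $(m,v)$, Anastasiou and Gaunt [3, Corollary 3.1] obtain an explicit bound of order $n^{-1/2}$. The best rate over all parametrisations is as follows.

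**Corollary 4.1.** *Consider the normal family with unknown mean and variance, and let $a\ge0$.*

*(i) If $a>2$, there is a parametrisation with $\Delta_n(\theta_0)=O((\log n)^a/n)$ for almost every $\theta_0$.*

*(ii) If $a\le2$, then in every parametrisation this bound holds only on a null set.*

*(iii) No parametrisation has $\Delta_n(\theta_0)=o(1/n)$ at any point.*

*Proof.* The vector $g(X_1)+g(X_2)$ has a density, and $g(X_1)$ is not normal. Parts (i) and (ii) follow from Theorems 2.1 and 2.2(ii) with $w(x)=(1+x)^a$.

Up to an orthogonal transformation, $\xi_1=(Y,(Y^2-1)/\sqrt2)$ with $Y\sim\mathrm N(0,1)$. The cumulants needed in (2.2) are
$$\kappa_{111}=\kappa_{122}=0,\quad\kappa_{112}=\sqrt2,\quad\kappa_{222}=2\sqrt2,\quad\kappa_{1111}=0,\quad\kappa_{1122}=4,\quad\kappa_{2222}=12.$$
Thus $\beta=\frac{20}8-\frac{18}8-\frac{14}{12}=-\frac{11}{12}$, and Theorem 2.2(iii) gives part (iii). $\square$

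**Remark 4.2.** In this example the obstruction to a smooth solution can be seen directly. Here
$$p(z)=\tfrac{\sqrt2}6\big(-5z_1z_2,\;2z_1^2-2z_2^2\big).$$
With $D_1=\hat m-m$ and $D_2=\hat v-v$, the corresponding second-order correction of the MLE is
$$\Big(D_1-\frac5{6v}D_1D_2,\;\;D_2+\frac53D_1^2-\frac1{3v}D_2^2\Big).$$
For a smooth parametrisation to produce this correction throughout an open set, each coordinate $\phi(m,v)$ would have to satisfy
$$\phi_{mm}=\frac{10}3\phi_v,\qquad\phi_{mv}=-\frac5{6v}\phi_m,\qquad\phi_{vv}=-\frac2{3v}\phi_v.$$
The last equation is solved by the Wilson–Hilferty transformation $v^{1/3}$. However, the two ways of computing $\phi_{mmv}$ give $-20\phi_v/(9v)$ and $-25\phi_v/(9v)$, so every smooth solution is locally constant. Theorem 2.1 nevertheless provides $C^1$ coordinates that produce this correction at almost every $(m,v)$.

## References

[1] Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.* **100**, 110–118.

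[2] Alberti, G., Massaccesi, A. and Merlo, A. (2025). Frobenius theorem and fine structure of tangency sets to non-involutive distributions. arXiv:2506.03715.

[3] Anastasiou, A. and Gaunt, R. E. (2020). Multivariate normal approximation of the maximum likelihood estimator via the delta method. *Braz. J. Probab. Stat.* **34**, 136–149.

[4] Anastasiou, A. and Gaunt, R. E. (2021). Wasserstein distance error bounds for the multivariate normal approximation of the maximum likelihood estimator. *Electron. J. Stat.* **15**, 5758–5810.

[5] Anastasiou, A. and Ley, C. (2017). Bounds for the asymptotic normality of the maximum likelihood estimator using the Delta method. *ALEA* **14**, 153–171.

[6] Balogh, Z. M. (2003). Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.* **564**, 63–83.

[7] Bhattacharya, R. N. and Ranga Rao, R. (2010). *Normal Approximation and Asymptotic Expansions.* SIAM.

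[8] Calderón, A. P. and Zygmund, A. (1961). Local properties of solutions of elliptic partial differential equations. *Studia Math.* **20**, 171–225.

[9] Gaunt, R. E. and Sutcliffe, H. (2023). Bounds for distributional approximation in the multivariate delta method by Stein's method. arXiv:2305.06234.

[10] Götze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Z. Wahrsch. Verw. Gebiete* **42**, 67–87.

[11] Hajłasz, P. and Mirra, J. (2013). The Lusin theorem and horizontal graphs in the Heisenberg group. arXiv:1306.6355.

[12] Hirsch, M. W. (1976). *Differential Topology.* Springer.

[13] Hougaard, P. (1982). Parametrizations of non-linear models. *J. R. Stat. Soc. B* **44**, 244–252.

[14] Kass, R. E. (1984). Canonical parameterizations and zero parameter-effects curvature. *J. R. Stat. Soc. B* **46**, 86–92.

[15] Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* **44**, 612–618.

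[16] Marsh, P. (2004). Transformations for multivariate statistics. *Econometric Theory* **20**, 963–987.

[17] Pinelis, I. (2017). Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators. *Electron. J. Stat.* **11**, 1160–1179.

[18] Wallner, J. and Dyn, N. (2005). Convergence and $C^1$ analysis of subdivision schemes on manifolds by proximity. *Comput. Aided Geom. Design* **22**, 593–622.

[19] Wilson, E. B. and Hilferty, M. M. (1931). The distribution of chi-square. *Proc. Natl. Acad. Sci. USA* **17**, 684–688.
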